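# A Short Proof for the Detection and Construction of Monge Sequences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alon, Cosares, Hochbaum, and Shamir (1989) showed that, given a real $m\times n$ matrix with $m\le n$, one can construct a Monge sequence or determine that there is none in $O(m^2n\log n)$ time and $O(m^2n)$ space. We give a short, self-contained proof of this theorem. After sorting the differences between rows, we express the Monge condition by a fixed list of $3m(m-1)n$ rules of the form "$z$ comes after $x$ or after $y$." A standard variant of topological sorting then solves the problem without consulting the matrix again. Ties need no separate treatment.

## 1. INTRODUCTION

By a theorem of Hoffman [6], a fixed order of the variables makes the greedy algorithm optimal for a transportation problem, whatever the supplies and demands, exactly when that order is a *Monge sequence* for the cost matrix. Alon, Cosares, Hochbaum, and Shamir [2, Theorem 5.4] proved that for an $m\times n$ matrix with $m\le n$, such a sequence can be found, or shown not to exist, in $O(m^2n\log n)$ time and $O(m^2n)$ space.

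Their proof tracks which cells of the matrix may be placed next as the sequence grows. For each ordered pair of rows it keeps a shrinking sorted list, the current minimum of that list, and the number of entries tied for the minimum. These govern the updates of $m$ zero-one matrices and a table of their column sums. An invariant relates this state to the Monge condition, an amortized count bounds the cost of the updates, and a separate argument shows that the choice of the next cell does not matter.

In this note we prove the same theorem by a static reduction. For each ordered pair of rows we add a chain of markers to the objects being ordered, and write down three kinds of precedence rules. That the rules imply the Monge condition follows from one chain of comparisons. Conversely, markers can be inserted into any Monge sequence so that the rules hold. What remains is topological sorting, with its usual counters. There are no sorted lists or minima to update and no invariant involving the costs, and the work after sorting is bounded by counting the rules.

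## 2. PRELIMINARIES AND BACKGROUND

Let $C=(c_{ij})$ be a real $m\times n$ matrix, and call its index pairs $(i,j)$ *cells*. An ordering of all the cells is a *Monge sequence* for $C$ if, for all $i\ne r$ and $j\ne s$,

$$
\text{if } (i,j) \text{ precedes both } (i,s) \text{ and } (r,j), \text{ then }\ c_{ij}+c_{rs}\le c_{is}+c_{rj}. \tag{M}
$$

This condition is symmetric in rows and columns, so by transposing we may assume $m\le n$. As usual, an arithmetic operation or comparison takes unit time, a number takes unit space, and logarithms in complexity bounds are taken to be at least $1$.

The theory has been extended to problems with forbidden arcs by Dietrich [4] and Shamir [10], to general flow problems by Adler, Hoffman, and Shamir [1], and to higher-dimensional arrays by Rudolf [9]; see [3] for a survey. The work closest to ours is [2] itself. Two of its ideas are retained here: sorting the differences $c_{ij}-c_{rj}$ for each pair of rows, and building the sequence from the front without backtracking.

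The rules we use are a special case of the AND/OR precedence constraints of scheduling theory, whose feasibility can be tested in linear time; see Möhring, Skutella, and Stork [8]. The test extends Kahn's topological sort [7] and is closely related to the Dowling–Gallier algorithm for Horn formulas [5]. Section 3 is therefore not new, and is included to make the proof complete. Chains of auxiliary variables representing prefixes are also familiar from propositional encodings (see, e.g., [11]). Our contribution is the description of Monge sequences in Lemma 4.1, which we have not seen elsewhere. None of the cited results is assumed in the proofs.

## 3. AN ORDERING ALGORITHM

Let $V$ be a finite set. A *rule* on $V$ is a requirement

$$
z \text{ comes after } x \text{ or after } y,
$$

where $x,y,z\in V$. We call $z$ the *head* of the rule, and $x$ and $y$ its *tails*. Taking $x=y$ gives the ordinary requirement that $z$ come after $x$. Given a list of rules, an ordering of $V$ is *feasible* if it obeys all of them.

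THE ALGORITHM.

*Initialization:*

1. Start with the empty sequence and the full list of rules.

*The iterative step:*

2. While some unplaced element is the head of no remaining rule, append it to the sequence, and discard all remaining rules of which it is a tail.

*Termination:*

3. If every element has been placed, return the sequence. Otherwise report that no feasible ordering exists.

PROPOSITION 3.1. *Given $N$ rules on $V$, the algorithm returns a feasible ordering or correctly reports that there is none. It can be implemented in $O(|V|+N)$ time and space.*

*Proof.* The head of a rule is placed only after the rule has been discarded, and hence after one of its tails. So a returned sequence is feasible. Suppose instead that the algorithm stops with a nonempty set $U$ of unplaced elements. Each element of $U$ is then the head of a remaining rule, and both tails of that rule lie in $U$. In any ordering of $V$, the first element of $U$ therefore violates a rule.

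For each element, store the number of remaining rules of which it is the head, and a list of the rules of which it is a tail. Keep the unplaced elements with count zero on a stack. On placing an element, scan its list. Mark each rule not yet discarded as discarded, decrease the count of its head, and push the head onto the stack if its count becomes zero. Each element is pushed at most once, and each rule is scanned at most twice. ∎

## 4. THE REDUCTION

For distinct rows $i,r$ and a column $j$, define the *rank*

$$
\rho_{ir}(j)=\bigl|\{\,s : c_{is}-c_{rs}<c_{ij}-c_{rj}\,\}\bigr|\in\{0,\dots,n-1\}.
$$

Equal differences have equal ranks, and a larger difference has a larger rank. Since the inequality in (M) can be written $c_{ij}-c_{rj}\le c_{is}-c_{rs}$, condition (M) is equivalent to

$$
\text{if } (i,j) \text{ precedes both } (i,s) \text{ and } (r,j), \text{ then }\ \rho_{ir}(j)\le\rho_{ir}(s). \tag{M$'$}
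$$

Let $V$ consist of the cells together with new elements $t_{ir}(0),\dots,t_{ir}(n)$, called *markers*, for each ordered pair $(i,r)$ of distinct rows. For each such pair, writing $t=t_{ir}$ and $\rho=\rho_{ir}$, impose the following $3n$ rules:

$$
\begin{array}{lll}
\text{(R1)} & t(k) \text{ comes after } t(k-1), & k=1,\dots,n;\\[2pt]
\text{(R2)} & t(\rho(j)+1) \text{ comes after } (i,j), & j=1,\dots,n;\\[2pt]
\text{(R3)} & (i,j) \text{ comes after } t(\rho(j)) \text{ or after } (r,j), \quad & j=1,\dots,n.
\end{array}
$$

The markers act as the ticks of a clock. A cell of rank $k$ in row $i$ must appear before tick $k+1$. It must also wait for tick $k$, unless the cell of row $r$ in the same column has already appeared.

LEMMA 4.1. *The Monge sequences for $C$ are exactly the sequences obtained from feasible orderings of $V$ by erasing the markers.*

*Proof.* Let $\prec$ be a feasible ordering in which $(i,j)$ precedes both $(i,s)$ and $(r,j)$. By (R3) for column $j$ and (R2) for column $s$,

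$$
t(\rho(j))\ \prec\ (i,j)\ \prec\ (i,s)\ \prec\ t(\rho(s)+1).
$$

By (R1), this forces $\rho(j)<\rho(s)+1$, which is the conclusion of (M′).

Conversely, take a Monge sequence. For each pair $(i,r)$, insert $t(k)$ in the gap just after the last cell $(i,s)$ with $\rho(s)<k$, or at the front if there is no such cell. Arrange markers that share a gap in nondecreasing order of $k$. Rules (R1) and (R2) hold by construction. To check (R3), suppose that $(i,j)$ precedes $(r,j)$. By (M′), every cell $(i,s)$ with $\rho(s)<\rho(j)$ precedes $(i,j)$. Hence so does $t(\rho(j))$. ∎

To find a Monge sequence, then, compute the ranks, run the algorithm of Section 3 on the rules (R1)–(R3), and erase the markers. If the algorithm reports that there is no feasible ordering, then by Lemma 4.1 there is no Monge sequence.

The ranks for one pair of rows are obtained by sorting its $n$ differences and scanning the result, so all the ranks take $O(m^2n\log n)$ time and $O(m^2n)$ space. Moreover,

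$$
|V|=mn+m(m-1)(n+1),\qquad N=3m(m-1)n.
$$

By Proposition 3.1, the remaining work takes $O(m^2n)$ time and space. Allowing for the initial transposition, we obtain the theorem of [2] in full.

THEOREM 4.2. *For every real $m\times n$ matrix, the procedure above constructs a Monge sequence if there is one, and otherwise reports that there is none. It uses $O(\bar m^2\bar n\log\bar n)$ time and $O(\bar m^2\bar n)$ space, where $\bar m=\min(m,n)$ and $\bar n=\max(m,n)$.*

## 5. CONCLUDING REMARKS AND OPEN PROBLEMS

(1) Condition (M) is already a list of rules on the cells: whenever $\rho_{ir}(s)<\rho_{ir}(j)$, the cell $(i,j)$ must come after $(i,s)$ or after $(r,j)$. That list can have order $m^2n^2$ members. For fixed $i,r,j$, however, these rules all have the tail $(r,j)$, and their other tails form an initial segment of row $i$ in the order given by $\rho_{ir}$. One marker stands for the whole segment, and this saves the factor $n$.

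(2) Lemma 4.1 describes all Monge sequences, so side conditions can simply be added to the list of rules. For example, given $q$ requirements that one specified cell precede another, one can find a Monge sequence meeting them all, or show that none does, in $O(m^2n\log n+q)$ time for $m\le n$.

(3) The slower algorithm of [2, Section 4] takes $O(m^2n^2)$ time but only $O(mn)$ space. We do not know whether the running time of Theorem 4.2 can be attained within that space.
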